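Claude

*Autonomous unpublished manuscript*

*Research article*

# Exact design-conditional minimax risk for robust functional regression with outliers, using $k$ nearest neighbors without replacement

**Abstract:** We study nonparametric regression on a functional covariate when an adversary replaces $m$ of the $n$ learning pairs. Given the curves, the errors are independent and symmetric, have bounded but unknown scales, and put enough mass near zero; they need no moments. The risk is the mean squared error at $n$ uncontaminated test curves, maximized over a bounded Hölder class conditionally on the curves. We propose a $k$ nearest neighbors M-estimator that never reuses an observation within a batch of predictions. It is consistent for every stationary ergodic sequence of curves when $m=o(n)$. Suppose that the learning and test curves form two independent stationary sequences with exponentially small ball probabilities, and that $m=\lceil n^\theta\rceil$ with $\theta<1$. Then the estimator attains the minimax risk, constant included, along a set of sample sizes of logarithmic density one, without any mixing condition. We also compute the constant for rapidly mixing Gaussian-type curves in a Hilbert space with polynomially decaying eigenvalues, when $m=n^{\theta+o(1)}$ and $m/n$ is smaller than every power of $1/\log n$. In that case the estimator is asymptotically minimax along all sample sizes, and the constant has a phase transition at an explicit value of $\theta$. For Brownian curves and Lipschitz regression, outliers cost nothing up to $\theta=4(\sqrt3-1)/3$ and less than $3.5\%$ beyond.

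**Keywords:** functional data analysis; robust regression; adversarial contamination; $k$-NN method; exact minimax constant; stationary data

**Mathematics Subject Classification:** 62G08, 62G35, 62C20, 62R10

## 1. Introduction

Local M-estimators are used in nonparametric regression because a few bad observations can ruin a local average. For functional covariates [1] they have a large asymptotic theory, but most of it describes uncontaminated samples. This paper asks how accurately one can predict when $m$ of the $n$ observations are wrong, and which estimator reaches that accuracy.

Let $(A_i,B_i)_{i=1,\dots,n}$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. We assume that

$$B_i=\Upsilon(A_i)+\varepsilon_i ,\tag{1.1}$$

with symmetric errors of unknown scale. Thus $\Upsilon$ is the robust regression function for every bounded, odd, increasing score. The task is to estimate it at test curves $A_1^*,\dots,A_n^*$.

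M-estimation goes back to Huber [2]. Boente and Fraiman [3] studied scale equivariant kernel and nearest neighbor versions for dependent data. Functional covariates were treated in [4], and with an unknown scale in [5]. The ergodic framework is due to Laïb and Louani [6], and the functional $k$ nearest neighbors (kNN) method was developed in [7,8]. Our starting point is the paper of Alshahrani, Bouabsa, Almanjahie and Attouch [9], which combines kNN smoothing, an unknown scale and ergodic curves. Its theoretical results concern clean data. Resistance to outliers is examined there by perturbing some simulated observations and comparing mean squared errors. We turn that experiment into a minimax problem, with the replacement contamination of [10].

For clean functional data, pointwise minimax rates are given in [11,12]. Under contamination, Zhao and Wan [13] obtain the minimax rate up to a logarithmic factor, for corrupted responses and a design density bounded above and below on a compact subset of a Euclidean space. Li and Neykov [14] allow corrupted covariates too. They determine the order of the risk from local entropy, under increment conditions on the class and moment conditions on the errors. These two papers fix the regression function before drawing the design, so their risk differs from ours. Certificates for, and attacks on, the ordinary kNN classifier appear in [15,16]. We know of no earlier exact minimax constant for functional regression with outliers.

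We change the kNN estimator in one essential respect: within a batch of test curves, neighbors are chosen without replacement. Under the error hypothesis of Section 3, and for the design-conditional risk of Section 2, we prove three theorems.

- For arbitrary curves, the minimax risk and the risk of the new estimator lie between two values of one geometric quantity, up to an explicit remainder. That quantity is the neighbor distance after a worst-case deletion (Theorem 1).
- For independent stationary learning and test sequences with a logarithmic minimax rate, and $m=\lceil n^\theta\rceil$ with $\theta<1$, the efficiency of the estimator tends to one outside a set of sample sizes of logarithmic density zero (Theorem 2).
- For rapidly mixing Gaussian-type curves with polynomial eigenvalues, and $m/n$ smaller than every power of $1/\log n$, we find the exact risk as a function of $\lim\log m/\log n$ (Theorem 3).

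Several ingredients have precedents. Choosing the nearest available unit in random order is Rubin's matching scheme [17]. Design-conditional minimax analysis over Lipschitz classes is used in [18], and our two-point lower bound is the usual one of optimal recovery. Comparing $k$ neighbors with one neighbor in subsamples follows [19, Chapter 6]. The outlier-free constant in Theorem 3 is that of random quantization of Gaussian measures [20,21]. That nearest codewords are atypical is the favorite type theorem of source coding [22,23], where output-constrained rate-distortion functions also appear; a related effect is known as hubness [24]. Lemma 7 is a soft covering argument in the sense of [25].

Section 2 defines the estimator and the risk, and Section 3 gives the hypotheses. The results and proofs are in Section 4. Section 5 treats Brownian and diffusion curves, and Section 6 concludes.

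## 2. The robust estimator with $k$ nearest neighbors without replacement

Let $\gamma$ be a score function. For a set $I$ of $k$ indices, let $\widehat{\rm med}$ be the lower median of $(B_i)_{i\in I}$, and let $\hat s$ be the lower median of $(|B_i-\widehat{\rm med}|)_{i\in I}$. If $\hat s>0$, the equivariant M-estimate $\mathcal M(I)$ is the zero in $l$ of

$$\sum_{i\in I}\gamma\Big(\frac{B_i-l}{\hat s}\Big).\tag{2.1}$$

If $\hat s=0$, we put $\mathcal M(I)=\widehat{\rm med}$.

Let $m\ge1$ be the number of outliers to be tolerated, and set $T=mk$. The estimator $\widetilde\Upsilon$ is computed from the observed, possibly contaminated, sample in three steps.

1. Put the test curves in uniformly random order and cut them into batches of length $T$. The last batch may be shorter.
2. Within each batch, give each successive test curve $A_t^*$ the set $I_t$ of its $k$ nearest learning observations among those not yet used in that batch. Ties are broken by index.
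3. Let $\widetilde\Upsilon_t$ be $\mathcal M(I_t)$, truncated to $[-1,1]$.

In all asymptotic statements we take

$$k=\Big\lceil\min\big\{e^{\sqrt{\log n}},\,(n/m)^{1/3}\big\}\Big\rceil .\tag{2.2}$$

The estimator thus uses neither the smoothness of $\Upsilon$ nor the law of the curves or errors.

For a modulus of continuity $\omega$, let $\Sigma(\omega)$ be the class of functions with $|\Upsilon|\le1$ and $|\Upsilon(a)-\Upsilon(a')|\le\omega(d(a,a'))$. Let $\mathcal A$ be the $\sigma$-field generated by the original learning curves and the test curves. The risk of an estimator $\hat\Upsilon$ and the minimax risk are defined by

$$R_n(\hat\Upsilon,m)^2=\mathbb E\sup_{\Upsilon\in\Sigma(\omega)}\mathbb E\Big[\sup_{\mathcal D}\frac1n\sum_{t=1}^n\big(\hat\Upsilon_t(\mathcal D)-\Upsilon(A_t^*)\big)^2\,\Big|\,\mathcal A\Big],\qquad R_n(m)=\inf_{\hat\Upsilon}R_n(\hat\Upsilon,m).\tag{2.3}$$

Here $\mathcal D$ ranges over all samples that differ from $(A_i,B_i)_{i\le n}$ in at most $m$ pairs. The adversary may therefore alter both curves and responses, knowing the errors, the test curves and the random order. The infimum is over all estimators, possibly randomized. They may use all the test curves, the modulus $\omega$, and the laws of the curves and errors. Outer expectations are understood where needed.

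In (2.3) the worst regression function is chosen given the curves, as in a fixed-design problem. Our upper bounds also hold if $\Upsilon$ is fixed before the curves are drawn. We do not claim the lower bounds for that smaller averaged risk, but Section 5 gives a pointwise version.

## 3. Notations, hypotheses, and comments

The letter $C$ denotes a positive constant whose value may change. A sequence is called *negligible* if it is $O((\log n)^{-r})$ for every $r$. We write $\mu$ for the law of $A_1$, $\mathcal B(a,h)$ for the closed ball, and $\sigma(a,h)=\mu(\mathcal B(a,h))$.

For $S\subset\{1,\dots,n\}$, let $H_k(a,S)$ be the $k$th smallest of the distances $d(a,A_i)$, $i\notin S$, to the original curves. For $k+M\le n$, put

$$\Delta_n(k,M)^2=\mathbb E\max_{|S|\le M}\frac1n\sum_{t=1}^n\omega\big(H_k(A_t^*,S)\big)^2 .\tag{3.1}$$

The first three hypotheses are in force throughout.

**(AS$_1$)** The score $\gamma$ is odd, bounded and continuously differentiable, with $\gamma'>0$.

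**(AS$_2$)** Given $\mathcal A$, the errors are independent and symmetric, with distribution functions $F_i$ that do not depend on $\Upsilon$. For some $c_0>0$,
$$\mathbb P(|\varepsilon_i|\le y\mid\mathcal A)\ge\min(c_0y,\,3/4)\qquad\text{for all } y>0\text{ and all }i.$$

**(AS$_3$)** The modulus $\omega:[0,\infty)\to[0,1]$ is continuous, nondecreasing and subadditive, with $\omega(0)=0$. We call it *Hölder* if $\omega(h)=\min(Lh^\kappa,1)$, with $L>0$ and $0<\kappa\le1$.

The other hypotheses are used only where stated.

**(AS$_4$)** The sequences $(A_i)$ and $(A_t^*)$ are strictly stationary and independent of each other. Their laws may differ.

**(AS$_5$)** The sequence $(A_i)$ is strictly stationary and absolutely regular, with coefficients $\beta(q)=O(q^{-r})$ for every $r$. The test curves are $A_t^*=A_{n+t}$.

**(AS$_6$)** $\mathcal F$ is a Hilbert space, and $\mu$ has a density $f$ with respect to a centered Gaussian measure $G$. The covariance eigenvalues of $G$ satisfy $\lambda_j\sim\lambda j^{-\alpha}$, with $\lambda>0$ and $\alpha>1$. Moreover $\int(f^r+f^{-r})\,dG<\infty$ for every $r$.

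**Remark.** (AS$_1$) covers the $L_1$–$L_2$ score $x/\sqrt{1+x^2/2}$ preferred in [9]. (AS$_2$) covers Gaussian or Cauchy noise multiplied by any bounded function of the curves, however irregular. Unlike the martingale conditions of [6,9], it does not allow for general feedback from errors to later curves. On the other hand, we need no assumption on conditional small ball probabilities.

We now define the constant of Theorem 3. For $s\in[0,\infty)$ and $u>0$, let $(p,w)$ be the positive solution of

$$w=\frac{u^2+p}{p^2},\qquad p+s\Big(\frac1w-1\Big)=1+u .\tag{3.2}$$

For $s=\infty$, replace the second equation by $w=1$. Since $1/w$ increases with $p$, the solution is unique and continuous in $s\in[0,\infty]$. Also $p$ lies between its value $\frac12(1+\sqrt{1+4u^2})$ at $s=\infty$ and its value $1+u$ at $s=0$. Hence

$$\max(1,u)\le p\le1+u,\qquad 0\le\frac1w-1\le\frac u{1+u+u^2}.\tag{3.3}$$

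The values $p=1+u$ and $w=1$ cannot occur together. So $w<1$ when $s<\infty$, and $p<1+u$ when $s>0$. With $u=z^{-\alpha}$, put

$$\mathsf D_s=\int_0^\infty u\Big[\Big(1-\frac up\Big)^2+\frac1p\Big]dz,\quad \mathsf Q_s=\int_0^\infty\frac{w-1+\log p}2\,dz,\quad \mathsf K_s=\int_0^\infty\frac{w-1-\log w}2\,dz .\tag{3.4}$$

By (3.3) and $pw>1$, the integrands lie between $0$ and $C\log(1+u)$. The integrals are therefore finite and continuous in $s$. We have $\mathsf Q_s>0$ for all $s$, and $\mathsf K_s>0$ exactly when $s<\infty$.

Let $\theta_s=1-\mathsf K_s/\mathsf Q_s$, so that $\theta_\infty=1$. For $\theta\in[0,1]$, define

$$\Lambda(\theta)=\mathsf D_s\,\mathsf Q_s^{\,\alpha-1},\qquad\text{where } s=0\text{ if }\theta\le\theta_0,\text{ and }s\text{ solves }\theta_s=\theta\text{ otherwise}.\tag{3.5}$$

A solution exists by continuity. The proof of Theorem 3 shows that all solutions give the same value.

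## 4. Main results

Proposition 4.1 gives consistency under ergodicity. It follows from the finite-sample inequality of Theorem 1, which also leads to the exact results of Theorems 2 and 3.

**Proposition 4.1.** *Let $(A_i)$ be stationary and ergodic, and let $A_t^*=A_{n+t}$. If $m=o(n)$, then $R_n(\widetilde\Upsilon,m)\to0$.*

*Proof.* By (2.2), $mk^2=o(n)$ and $\log(en/m)=o(k)$. By Theorem 1 below, it suffices to show that $\Delta_n(k,2mk^2)\to0$. Given $\eta>0$, choose finitely many sets of diameter at most $\eta$ and positive $\mu$-measure whose union has measure at least $1-\eta$. By the ergodic theorem, with probability tending to one each of them contains more than $k+2mk^2$ learning curves. Hence $\limsup\Delta_n(k,2mk^2)^2\le\omega(\eta)^2+\eta$. □

**Theorem 1.** *Let the learning and test curves have any joint law. If $k\ge2$ and $3mk^2\le n$, then*

$$\Delta_n(1,m)\le R_n(m)\le R_n(\widetilde\Upsilon,m)\le\Delta_n(k,2mk^2)+C\sqrt{\frac{\log(en/m)}k},\tag{4.1}$$

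*where $C$ depends only on $\gamma$ and $c_0$. The lower bound remains true if the errors vanish and only responses can be altered.*

*Proof.* We work conditionally on $\mathcal A$.

For the lower bound, let $S$ attain the maximum in $\Delta_n(1,m)$, and put $\Upsilon_\pm=\pm\omega(H_1(\cdot,S))$. The function $H_1(\cdot,S)$ is 1-Lipschitz, so $\Upsilon_\pm\in\Sigma(\omega)$ by (AS$_3$). Both functions vanish at $A_i$ for $i\notin S$. If the responses in $S$ are replaced by $0$, the observed sample is the same under $\Upsilon_+$ and $\Upsilon_-$. The inequality $\frac12(z-x)^2+\frac12(z+x)^2\ge x^2$ now gives the lower bound.

For the upper bound, let $S$ be a set of exactly $m$ indices containing the altered ones. Consider one batch, and relabel its test curves $a_1,\dots,a_{T'}$, where $T'\le T$. Put

$$o_t=|I_t\cap S|,\qquad I_t^\circ=I_t\setminus S,\qquad S_t=S\cup I_1^\circ\cup\dots\cup I_{t-1}^\circ .$$

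The sets $I_t$ are disjoint, so $\sum_to_t\le m$. Moreover,

$$I_t^\circ\text{ consists of the }k-o_t\text{ indices outside }S_t\text{ whose original curves are nearest to }a_t.\tag{4.2}$$

Thus the adversary affects the choice of clean neighbors only through the *pattern* $(S,o_1,\dots,o_{T'})$. We use (4.2) to define $I_t^\circ$ for every pattern with $|S|=m$, $0\le o_t\le k$ and $\sum o_t\le m$. The number of patterns is at most

$$\binom nm\binom{T+m}m\le e^{\Gamma},\qquad\Gamma=2m\log(en/m).$$

Define

$$W_t=\omega\big(H_k(a_t,S_t)\big)^2,\qquad U(I)=\frac1k\sup_y\Big|\sum_{i\in I}\big(\mathbb 1_{\{\varepsilon_i\le y\}}-F_i(y)\big)\Big|.$$

When $o_t=0$, Lemma 1 applies with $b=\Upsilon(a_t)$ and $\rho=\sqrt{W_t}$. Otherwise the error is at most $2$. Therefore

$$|\widetilde\Upsilon_t-\Upsilon(a_t)|\le\sqrt{W_t}+C\,U(I_t^\circ)+2\,\mathbb 1_{\{o_t>0\}}.\tag{4.3}$$

The right side does not involve $\Upsilon$, and it depends on the contamination only through the pattern. We bound its three terms in the seminorm

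$$\|Z\|^2=\frac1n\sum_{\rm batches}\mathbb E\Big[\max_{\rm patterns}\sum_tZ_t^2\,\Big|\,\mathcal A\Big].$$

There are at most $2n/T$ batches. Put $\epsilon=\log(en/m)/k$, so that $\Gamma/T=2\epsilon$. The last term of (4.3) has squared seminorm at most $8m/T=8/k\le8\epsilon$. By Lemma 2, the squared seminorm of the middle term is at most $C(1+\epsilon)/k\le C\epsilon$.

Let $\delta^2$ be the maximum inside the expectation defining $\Delta_n(k,2mk^2)^2$, and let $v=\delta^2/(1-T/n)$. Lemma 2 gives

$$\|\sqrt W\|^2\le(1+\zeta)v+4\epsilon/\zeta\qquad(0<\zeta\le1).$$

The choice $\zeta=\min(1,2\sqrt{\epsilon/v})$ yields $\|\sqrt W\|\le\sqrt v+2\sqrt\epsilon$. Since $T/n\le1/(3k)$ and $\delta\le1$, we have $\sqrt v\le\delta+1/k$.

The conditional root mean squared risk is thus at most $\delta+C\sqrt\epsilon$. Minkowski's inequality gives (4.1), subject to the next two lemmas. □

**Lemma 1.** *Let $|I|=k$, $|b|\le1$ and $0\le\rho\le1$. Suppose that $|B_i-b-\varepsilon_i|\le\rho$ for all $i\in I$. Then the truncation of $\mathcal M(I)$ to $[-1,1]$ is within $\rho+C\,U(I)$ of $b$.*

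*Proof.* Take any $x>U(I)$ and put $y=C_1x$, with $C_1$ a large constant. The truncated error is at most $2$, so we may assume $x$ small enough that $x<1/8$, $y\le1$ and $c_0y\le3/4$. Truncation does not increase the error, so it suffices to prove $|\mathcal M(I)-b|\le\rho+y$.

By (AS$_2$), $F_i(y)\ge(1+c_0y)/2$. If $C_1>2/c_0$, more than half of the errors in $I$ are at most $y$. Likewise, more than half are at least $-y$. Hence $|\widehat{\rm med}-b|\le\rho+y$, which settles the case $\hat s=0$.

Put $y_0=3/(4c_0)$. A proportion at least $3/4-2x>1/2$ of the errors in $I$ lie in $[-y_0,y_0]$. Therefore $\hat s\le s_1:=y_0+3$.

For a fixed $s\in(0,s_1]$, symmetry gives

$$\mathbb E\,\gamma\Big(\frac{y-\varepsilon_i}s\Big)=\frac12\mathbb E\Big[\gamma\Big(\frac{|\varepsilon_i|+y}s\Big)-\gamma\Big(\frac{|\varepsilon_i|-y}s\Big)\Big].$$

The bracket is nonnegative. If $y\le s$, it is at least $2(y/s)\min_{[-1,2]}\gamma'$ on $\{|\varepsilon_i|\le s\}$. If $y>s$, it is at least $\gamma(1)$ on $\{|\varepsilon_i|\le y\}$. In both cases (AS$_2$) bounds the expectation below by $c_1y$, where $c_1>0$ depends only on $\gamma$ and $c_0$.

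The function $e\mapsto\gamma((y-e)/s)$ has total variation at most $2\|\gamma\|_\infty$. Integration by parts gives, for all $s\in(0,s_1]$ simultaneously,

$$\frac1k\sum_{i\in I}\gamma\Big(\frac{b+\rho+y-B_i}s\Big)\ge\frac1k\sum_{i\in I}\gamma\Big(\frac{y-\varepsilon_i}s\Big)\ge c_1y-2\|\gamma\|_\infty x .$$

This is positive if $C_1$ is large. Taking $s=\hat s$ shows that $\mathcal M(I)<b+\rho+y$. The other inequality is symmetric. Finally let $x\downarrow U(I)$. □

**Lemma 2.** *For each batch and each $\zeta\in(0,1]$,*

$$\mathbb E\Big[\max_{\rm patterns}\sum_tW_t\,\Big|\,\mathcal A\Big]\le(1+\zeta)T'v+\frac\Gamma\zeta,\qquad\mathbb E\Big[\max_{\rm patterns}\sum_tU(I_t^\circ)^2\,\Big|\,\mathcal A\Big]\le C\,\frac{T+\Gamma}k .$$

*Proof.* We use the inequality $\mathbb E\max_jZ_j\le\log\sum_j\mathbb Ee^{Z_j}$ twice.

Fix a pattern. The set $S_t$ is determined by the earlier test curves of the batch, and $|S_t|\le m+kT\le2mk^2$. Given their indices, the index of $a_t$ is uniform on at least $n-T$ test indices. So $W_t\in[0,1]$ has conditional mean at most $v$. It follows that

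$$\mathbb E\exp\Big(\zeta\sum_tW_t\Big)\le\exp\big((e^\zeta-1)T'v\big)\le\exp\big(\zeta(1+\zeta)T'v\big).$$

This proves the first bound.

Now condition on the random order as well. For a fixed pattern the sets $I_t^\circ$ are deterministic and disjoint, so the variables $U(I_t^\circ)$ are independent. Let $|I|\le k$. Symmetrization, followed by Doob's inequality for the random signs arranged in the order of the errors, gives $\mathbb E[kU(I)]\le4\sqrt k$. Changing one error changes $kU(I)$ by at most $1$. McDiarmid's inequality therefore gives

$$\mathbb P\big(kU(I)>4\sqrt k+z\big)\le e^{-2z^2/k},$$

and so $\mathbb E\exp(kU(I)^2/2)\le2e^{16}$. Thus $\mathbb E\exp\big(\frac k2\sum_tU(I_t^\circ)^2\big)\le(2e^{16})^T$, which proves the second bound. □

The two ends of (4.1) involve different numbers of neighbors and of deletions. The next theorem shows that stationarity closes this gap for almost all sample sizes when the rate is slow.

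**Theorem 2.** *Assume (AS$_4$).*

*1) If $k\ge2$ and $2mk^3\le n$, then*
$$R_n(\widetilde\Upsilon,m)\le R_{\lfloor n/k^3\rfloor}(m)+C\sqrt{\log(en/m)/k}.$$

*2) Let $m_n=\lceil n^\theta\rceil$ with $0\le\theta<1$, and suppose that*
$$\log\big(1/R_n(m_n)\big)=o(\sqrt{\log n}).\tag{4.4}$$
*Then there is a set $\mathcal E\subset\mathbb N$ with $\sum_{n\in\mathcal E,\,n\le x}1/n=o(\log x)$ such that*
$$\frac{R_n(\widetilde\Upsilon,m_n)}{R_n(m_n)}\longrightarrow1\qquad(n\to\infty,\ n\notin\mathcal E).$$
*Condition (4.4) holds if $\omega$ is Hölder and $\sup_a\sigma(a,h)\le C\exp(-h^{-c})$ for some $c>0$.*

*Proof.* Part 1 follows from (4.1) and Lemma 3 below, with $g=k^3$, $m'=m$ and $M=2mk^2$.

For part 2, write $r_n=R_n(m_n)$, $\tilde r_n=R_n(\widetilde\Upsilon,m_n)$ and $\phi(n)=\log(1/r_n)$. The zero estimator shows that $\phi\ge0$. For large $n$ we have $k_n=\lceil e^{\sqrt{\log n}}\rceil$.

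Let $N$ be large, and put $g=\lceil k_{\lfloor N^2\rfloor}^{3/(1-\theta)}\rceil$, so that $\log g=O(\sqrt{\log N})$. For $N<n\le N^2$, let $n'=\lfloor n/g\rfloor$. Then $m_n/m_{n'}\le4g^\theta$. With $m'=m_{n'}$ and $M=2m_nk_n^2$, the remainder in Lemma 3 is at most $9k_n^2g^{\theta-1}\le9/k_n$. Hence (4.1) and (4.4) give

$$r_n\le\tilde r_n\le r_{n'}+C\sqrt{(\log n)/k_n}=r_{n'}+o(r_n).$$

Uniformly in this range of $n$, it follows that

$$0\le\log(\tilde r_n/r_n)\le\phi(n)-\phi(n')+o(1).$$

We sum with weights $1/n$. For each integer $j$ with $N<j\le N^2/g-1$, the $g$ integers $n$ with $n'=j$ belong to the range and have total weight at least $1/(j+1)$. The sum therefore telescopes:

$$\sum_{N<n\le N^2}\frac{\phi(n)-\phi(n')}n\le\Big[\sum_{j>N}\frac1{j(j+1)}+\sum_{N^2/g-1<n\le N^2}\frac1n\Big]\max_{N<n\le N^2}\phi(n).$$

The bracket is at most $C+\log g$, so the right side is $o(\log N)$ by (4.4). Taking $N=x^{1/2},x^{1/4},\dots$ gives, for a fixed large $n_0$,

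$$\sum_{n_0\le n\le x}n^{-1}\log(\tilde r_n/r_n)=o(\log x).$$

Choose $\eta_x\downarrow0$ so slowly that this sum is $o(\eta_x\log x)$. Then $\mathcal E=\{n\ge n_0:\log(\tilde r_n/r_n)>\eta_n\}$ has the required properties.

For the last assertion, take $h=(2\log n)^{-1/c}$. A union bound gives $\mathbb P(H_1(A_t^*,\emptyset)\le h)\le C/n$. Thus $r_n^2\ge(1-C/n)\,\omega(h)^2$, and $\phi(n)=O(\log\log n)$. □

**Lemma 3.** *Assume (AS$_4$). If $n'=\lfloor n/g\rfloor>m'\ge1$, then*

$$\Delta_n(k,M)^2\le\Delta_{n'}(1,m')^2+\frac{1+k+M/m'}g .$$

*Proof.* Take $g$ disjoint windows $V_1,\dots,V_g$ of $n'$ consecutive learning indices, and let $|S|\le M$. Call a window *light* if it contains at most $m'$ elements of $S$. At most $M/m'$ windows are not light. For any $a$, fewer than $k$ windows contain an index $i\notin S$ with $d(a,A_i)<H_k(a,S)$. Since $\omega\le1$,

$$\omega(H_k(a,S))^2\le\frac1g\sum_{V_j\ {\rm light}}\omega\Big(\min_{i\in V_j\setminus S}d(a,A_i)\Big)^2+\frac{k+M/m'}g .$$

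Cover the test indices by $\lceil n/n'\rceil$ windows of length $n'$. For each pair of a learning window and a test window, maximize separately over deletions of at most $m'$ indices. By (AS$_4$), each pair has the law of the design of size $n'$. Take expectations, and use $\lceil n/n'\rceil n'/n\le1+1/g$ and $\Delta_{n'}\le1$. □

For Gaussian-type curves there is no exceptional set, and the risk can be computed.

**Theorem 3.** *Assume (AS$_5$) and (AS$_6$), and let $\omega$ be Hölder. Suppose that $m/n$ is negligible and that $\log m/\log n\to\theta\in[0,1]$. Then*

$$R_n(m)^2\sim R_n(\widetilde\Upsilon,m)^2\sim L^2\Big(\frac{\lambda\,\Lambda(\theta)}{(\log n)^{\alpha-1}}\Big)^{\kappa}.\tag{4.5}$$

*The function $\Lambda$ is nondecreasing, and $\Lambda(\theta)=\Lambda(0)$ if and only if*

$$\theta\le\theta_0=\frac{2\cos\big(\pi/(3\alpha)\big)-1}{1-\alpha^{-2}}.\tag{4.6}$$

*With $\mathrm B$ denoting the beta function, its extreme values are*

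$$\Lambda(0)=\frac2{\alpha-1}\Big(\frac{\pi(1-\alpha^{-2})}{2\sin(\pi/\alpha)}\Big)^\alpha,\qquad\Lambda(1)=\frac2{\alpha-1}\Big(\frac12\mathrm B\Big(1-\frac1{2\alpha},\frac1\alpha\Big)\Big)^\alpha .\tag{4.7}$$

*Proof.* Put $M=2mk^2$. By (2.2), $k=n^{o(1)}$, $M=n^{\theta+o(1)}$, and both $1/k$ and $M/n$ are negligible. The remainder in (4.1) is thus negligible. By Lemma 4, we may replace the average over test curves in (3.1) by an integral against $\mu$.

For constants $c,D>0$, put

$$J=c\log n,\qquad h(D)^2=\lambda DJ^{1-\alpha}.\tag{4.8}$$

Let $s$ be any value allowed in (3.5). If $c<1/\mathsf Q_s$ and $D>\mathsf D_s$, Lemma 7 applies. It shows that $\Delta_n(k,M)^2$ is at most $\omega(h(D))^2$ plus a negligible term. Letting $c\uparrow1/\mathsf Q_s$ and $D\downarrow\mathsf D_s$ gives the upper bound in (4.5).

If $\theta<1$, then $s<\infty$ and Lemma 6 applies for every $c>1/\mathsf Q_s$. It gives

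$$\Delta_n(1,m)^2\ge(1-o(1))\,\omega(h(\mathsf D_s))^2 .$$

Letting $c\downarrow1/\mathsf Q_s$ gives the lower bound. If $\theta=1$, the same argument applies to every finite $s$, and we let $s\to\infty$.

Since $R_n(m)$ does not depend on $s$ and is nondecreasing in $m$, the function $\Lambda$ is well defined and nondecreasing. Lemma 8 gives the remaining assertions. The theorem thus follows from Lemmas 4–8, in which its hypotheses on the curves are in force. □

**Lemma 4.** *Let $M\ge1$, with $M/n$ negligible. Then*

$$\Delta_n(k,M)^2-\mathbb E\max_{|S|\le M}\int\omega(H_k(a,S))^2\,\mu(da)$$

*is negligible, uniformly in $k$.*

*Proof.* Let $q=\lfloor(n/M)^{1/3}\rfloor$. Cut the test sequence, in time order, into blocks of length $q$. Discard the first block and any incomplete last block, at a cost $O(q/n)$.

Berbee's lemma [26] states that a random element $V$ of a Polish space has, on an enlarged probability space, a copy that is independent of a given $\sigma$-field $\mathcal G$ and differs from $V$ with probability $\beta(\mathcal G,\sigma(V))$. Apply it successively to the even blocks. We obtain copies that are independent of each other and of the learning curves, each differing from its original with probability at most $\beta(q)$. Treat the odd blocks in the same way.

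For the copies, apply Hoeffding's inequality given the learning curves, with a union bound over at most $(n+1)^M$ sets $S$. The total error is at most

$$C\big(q/n+\beta(q)+\sqrt{qM(\log n)/n}\big),$$

which is negligible. □

We now construct a coupling. We may assume that $G$ has full support. For curves $a$ and $y$, let $x_j$ and $y_j$ be their coordinates in the eigenbasis of $G$, divided by $\sqrt{\lambda_j}$. Fix $s\in[0,\infty]$, and put $\tau=J^\alpha/\lambda$ and $u_j=\tau\lambda_j$. Thus $\tau h(D)^2=DJ$. Let $(p_j,w_j)$ solve (3.2) at $u_j$.

Let $X\sim G$ have coordinates $x_j$, and define $Y$ by

$$y_j=\frac{u_j}{p_j}x_j+\frac{\xi_j}{\sqrt{p_j}},$$

where the $\xi_j$ are independent standard normal variables, independent of $X$. Then $y_j$ has variance $w_j$. By Kakutani's theorem, the law of $Y$ given $X=a$ and the law of $Y$ have densities $e^{\imath(a,y)}$ and $e^{\ell(y)}$ with respect to $G$, where

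$$\imath(a,y)=\frac12\sum_j\Big[\log p_j-(p_j-1)y_j^2+2u_jx_jy_j-\frac{u_j^2}{p_j}x_j^2\Big],$$

$$\ell(y)=-\frac12\sum_j\Big[\log w_j+\Big(\frac1{w_j}-1\Big)y_j^2\Big].$$

These series converge absolutely, because all their coefficients are $O(u_j)$ by (3.3).

**Lemma 5.** *For each $\eta>0$ there is $c_\eta>0$ such that, with probability $1-O(e^{-c_\eta J})$,*

$$\big|\tau\|X-Y\|^2-\mathsf D_sJ\big|\le\eta J,\quad|\imath(X,Y)-\mathsf Q_sJ|\le\eta J,\quad|\ell(Y)-\mathsf K_sJ|\le\eta J,\quad f(Y)\ge e^{-\eta J}.$$

*If $s<\infty$, the quantity*

$$\Phi(a)=\imath(a,y)+\frac\tau2\|a-y\|^2+s\,\ell(y)\tag{4.9}$$

*does not depend on $y$.*

*Proof.* Each of the first three variables is a sum of independent terms indexed by $j$. Up to additive constants, the terms are

$$u_j(x_j-y_j)^2,\qquad\tfrac12(y_j^2-\xi_j^2),\qquad-\tfrac12(1/w_j-1)y_j^2 .$$

By (3.3), these are quadratic forms in $(x_j,\xi_j)$ with coefficients $O(\min(u_j,1))$. Moreover $\sum_j\min(u_j,1)=O(J)$. Bernstein's inequality therefore gives exponential concentration about the means.

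The mean of the full $j$th term is the corresponding integrand of (3.4) at $u=u_j$. We have $u_{\lceil zJ\rceil}\to z^{-\alpha}$ and $u_{\lceil zJ\rceil}\le Cz^{-\alpha}$. By dominated convergence, the three means divided by $J$ tend to $\mathsf D_s$, $\mathsf Q_s$ and $\mathsf K_s$.

Next,

$$\mathbb P\big(f(Y)<e^{-\eta J}\big)\le\mathbb P\big(\ell(Y)>(\mathsf K_s+1)J\big)+e^{(\mathsf K_s+1-r\eta)J}\int f^{-r}dG,$$

which is exponentially small when $r$ is large.

In (4.9) the terms in $x_jy_j$ cancel. The coefficient of $y_j^2$ is $\frac12[1-p_j+u_j-s(1/w_j-1)]$, which vanishes by (3.2). □

**Lemma 6.** *Let $s<\infty$ and $c\mathsf Q_s>1$. If $s>0$, suppose also that $c\mathsf K_s>1-\theta$, where $m=n^{\theta+o(1)}$. Then there is a set $S$, determined by the learning curves, such that*

$$\mathbb P(|S|\le m)\to1\qquad\text{and}\qquad\mathbb E\,\mu\{a:H_1(a,S)\le h(\mathsf D_s)\}\to0 .$$

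*Proof.* Put $h=h(\mathsf D_s)$. Let $\mathcal H=\{y:\ell(y)>\mathsf K_sJ\}$ if $s>0$, and $\mathcal H=\emptyset$ if $s=0$. Take $S=\{i\le n:A_i\in\mathcal H\}$.

By (AS$_6$) and Hölder's inequality, $\mu(E)\le C_\eta G(E)^{1-\eta}$ for all measurable $E$ and all $\eta\in(0,1)$. Since $\int e^\ell dG=1$, we have $G(\mathcal H)\le n^{-c\mathsf K_s}$. Taking $\eta$ small gives $\mathbb E|S|=n\mu(\mathcal H)=o(m)$.

By Lemma 5, the set of curves $a$ with

$$\Phi(a)\ge(\mathsf Q_s+\mathsf D_s/2+s\mathsf K_s-\eta)J$$

has $G$-measure, and hence $\mu$-measure, tending to one. For such an $a$, (4.9) shows that $\imath(a,y)\ge(\mathsf Q_s-\eta)J$ on $\mathcal B(a,h)\setminus\mathcal H$. Since $\int e^{\imath(a,y)}G(dy)=1$,

$$n\,\mu\big(\mathcal B(a,h)\setminus\mathcal H\big)\le C_\eta\,n^{1-c(\mathsf Q_s-\eta)(1-\eta)}.$$

This tends to zero for small $\eta$, and a union bound completes the proof. □

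**Lemma 7.** *Let $k=n^{o(1)}$, $c\mathsf Q_s<1$ and $D>\mathsf D_s$. Suppose that one of the following holds:*

*(i) $s<\infty$, $M=n^{\theta+o(1)}$ and $c\mathsf K_s<1-\theta$;*

*(ii) $s=\infty$, $M\ge1$ and $M/n$ is negligible.*

*Then $\mathbb E\max_{|S|\le M}\mu\{a:H_k(a,S)>h(D)\}$ is negligible.*

*Proof.* Take $\eta>0$ small. Put $V=n^{1-\theta-\eta}$ in case (i) and $V=\sqrt{n/M}$ in case (ii). In both cases $MV/n$ is negligible. Let $\mathcal G$ be the set of pairs $(a,y)$ such that

$$\|a-y\|\le h(D),\qquad e^{\imath(a,y)}\le n^{1-\eta}f(y),\qquad e^{\ell(y)}\le Vf(y).$$

By Lemma 5, $\mathbb P((X,Y)\notin\mathcal G)$ is negligible. For the third condition in case (ii), we use instead that $\ell=0$, $Y\sim G$ and $G(f<1/V)\le C/V$.

Define $\psi(a,y)=\mathbb 1_{\mathcal G}(a,y)\,e^{\imath(a,y)}/f(y)$. Then

$$\psi\le n^{1-\eta},\qquad\int\psi(a,y)\,\mu(dy)=\mathbb P\big((X,Y)\in\mathcal G\mid X=a\big),\qquad\int\psi(a,y)\,G(da)\le V.\tag{4.10}$$

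The last inequality holds for almost every $y$, because $\int e^{\imath(a,y)}G(da)=e^{\ell(y)}$.

For fixed $a$, the covariance of $\psi(a,A_1)$ and $\psi(a,A_{1+q})$ is at most $n^{1-\eta}$, and also at most $4n^2\beta(q)$ when $q\ge1$. Splitting the lags at $n^{\eta/2}$ gives

$$\operatorname{Var}\Big(\frac1n\sum_i\psi(a,A_i)\Big)=O(n^{-\eta/2}),$$

uniformly in $a$. By Markov's and Chebyshev's inequalities, $\sum_i\psi(a,A_i)\ge n/2$ outside a set of curves $a$ whose expected $G$-measure is negligible. This set does not depend on $S$.

Almost surely, for every $S$ with $|S|\le M$, the last part of (4.10) gives

$$G\Big\{a:\sum_{i\in S}\psi(a,A_i)>n/4\Big\}\le4MV/n .$$

Outside these two exceptional sets, $\sum_{i\notin S}\psi(a,A_i)\ge n/4$. For large $n$, at least $n^\eta/4\ge k$ of these terms are then positive, so $H_k(a,S)\le h(D)$.

This proves the claim with $G$ in place of $\mu$. The bound $\mu(E)\le CG(E)^{1/2}$ and Jensen's inequality transfer it to $\mu$. □

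**Lemma 8.** *The formula for $\theta_0$ in (4.6) and the formulas (4.7) hold. Moreover $\mathsf D_s\mathsf Q_s^{\alpha-1}>\mathsf D_0\mathsf Q_0^{\alpha-1}$ for every $s\in(0,\infty]$.*

*Proof.* Put $c_\alpha=\pi/\sin(\pi/\alpha)$. For $\operatorname{Re}\zeta>0$,

$$\int_0^\infty\log(1+\zeta z^{-\alpha})\,dz=c_\alpha\zeta^{1/\alpha}.$$

Applying $\zeta\,d/d\zeta$ once and twice at $\zeta=1$ gives $\int u(1+u)^{-1}dz=c_\alpha/\alpha$ and $\int u(1+u)^{-2}dz=c_\alpha/\alpha^2$. The integrands of $\mathsf D_0$, $2\mathsf Q_0$ and $2(\mathsf Q_0-\mathsf K_0)$ are

$$\frac u{1+u}+\frac u{(1+u)^2},\qquad\log(1+u)-\frac u{(1+u)^2},\qquad\log\frac{(1+e^{\mathrm i\pi/3}u)(1+e^{-\mathrm i\pi/3}u)}{1+u}.$$

Therefore

$$2\mathsf Q_0=c_\alpha(1-\alpha^{-2}),\qquad\mathsf D_0=\frac{2\mathsf Q_0}{\alpha-1},\qquad2(\mathsf Q_0-\mathsf K_0)=c_\alpha\Big(2\cos\frac\pi{3\alpha}-1\Big).$$

This gives $\theta_0$ and $\Lambda(0)$.

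For $s=\infty$, put $b=u/p$. Then $u=b/(1-b^2)$, and $b$ decreases from $1$ to $0$ as $z$ increases. The integrands of $\mathsf Q_\infty$ and $\mathsf D_\infty$ are $-\frac12\log(1-b^2)$ and $2(1-b)z^{-\alpha}$. Fubini's theorem gives

$$\mathsf Q_\infty=\int_0^1u^{1-1/\alpha}db=\frac12\mathrm B\Big(1-\frac1{2\alpha},\frac1\alpha\Big),\qquad\mathsf D_\infty=\frac2{\alpha-1}\int_0^1z^{1-\alpha}db=\frac{2\mathsf Q_\infty}{\alpha-1}.$$

This gives $\Lambda(1)$.

For the strict inequality, fix $u'>0$. The strictly convex function

$$(b,v)\mapsto\frac{u'}2\big[(1-b)^2+v\big]+\frac12\big[b^2+v-1-\log v\big]$$

has its minimum at $b=u'/(1+u')$, $v=1/(1+u')$, where $b+v=1$. For $s>0$, the point $(u/p,1/p)$ has coordinate sum greater than $1$, so it is not the minimizer. Compare the two points with $u'=z^{-\alpha}$ and $u=(z/\varrho)^{-\alpha}$, where $\varrho>0$, and integrate in $z$. We obtain

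$$\tfrac12\varrho^{1-\alpha}\mathsf D_s+\varrho\,\mathsf Q_s>\tfrac12\mathsf D_0+\mathsf Q_0 .$$

The choice $\varrho=\mathsf Q_0/\mathsf Q_s$ finishes the proof. □

## 5. Application to Brownian and diffusion curves

Let each curve be distributed as a standard Brownian motion on $[0,1]$, or as a diffusion started at zero with unit volatility and bounded drift. With the $L^2$ distance, Girsanov's formula gives (AS$_6$) with $\alpha=2$ and $\lambda=\pi^{-2}$. Table 1 records Theorem 3 for Lipschitz regression, under (AS$_5$) and with $m/n$ negligible.

**Table 1.** Minimax mean squared error with $m=n^{\theta+o(1)}$ outliers.

| Range of $\theta$ | Limit of $L^{-2}(\log n)\,R_n(m)^2$ |
|---|---|
| $0\le\theta\le\theta_0=4(\sqrt3-1)/3\approx0.976$ | $9/32=0.28125$ |
| $\theta_0<\theta<1$ | $\Lambda(\theta)/\pi^2>9/32$ |
| $\theta=1$ | $\mathrm B(3/4,1/2)^2/(2\pi^2)\approx0.2909$ |

The number of outliers therefore need not be known accurately. The estimator tuned to $m=\lfloor ne^{-\sqrt{\log n}}\rfloor$ is asymptotically within $3.5\%$ of the minimax mean squared error for every smaller number of outliers.

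For Brownian curves with the supremum distance, Anderson's inequality gives $\sup_a\sigma(a,h)\le C\exp(-h^{-2})$. Part 2 of Theorem 2 then applies under (AS$_4$), however strong the serial dependence.

The proofs have two further consequences under the hypotheses of Theorem 3.

*Ordinary neighbors do not suffice.* Let $\theta>\theta_0$ and $k=n^{o(1)}$. Apply Lemma 7 with $s=0$ and $M=1$, and Lemma 6 with a finite $s$ such that $\theta_0<\theta_s\le\theta$. By Lemma 8, $H_k(a,\emptyset)<H_1(a,S)$ outside a set of curves of vanishing expected $\mu$-measure. By (AS$_5$), the same holds at all but a vanishing proportion of the test curves. At these curves, all $k$ ordinary neighbors belong to the single set $S$, which has at most $m$ elements with probability tending to one. If $\Upsilon=0$ and the responses in $S$ are set to $1$, the ordinary kNN M-estimator returns $1$ there, whatever its odd increasing score and its scale estimate.

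*The lower bound also holds pointwise.* Set to zero the responses of the curves in the set $\mathcal H$ of Lemma 6, whenever there are at most $m$ of them. This contamination does not depend on the target curve $a$. For $a$ in a set of $\mu$-measure tending to one, the two nonrandom functions $\pm\big(\omega(h)-\omega(d(a,\cdot))\big)_+$ then produce the same data with probability tending to one. They belong to $\Sigma(\omega)$ and differ by $2\omega(h)$ at $a$. So the lower bound in (4.5) also holds at such $a$ for the classical pointwise risk, in which $\Upsilon$ is fixed before the curves are drawn.

## 6. Conclusions

For the design-conditional risk (2.3), the effect of outliers on functional regression is governed by neighbor distances after a worst-case deletion. A robust kNN estimator that does not reuse its neighbors is consistent for every stationary ergodic design with $o(n)$ outliers. Under the hypotheses of Theorems 2 and 3 it attains the minimax constant, in Theorem 2 outside a set of sample sizes of logarithmic density zero. It does so without knowing the scale, the smoothness or the law of the curves.

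The constants are first-order asymptotics in $\log n$, and we make no claim about performance at moderate sample sizes. We have not determined the exact risk when $m/n$ is a fixed negative power of $\log n$ or larger. It also remains open whether the exceptional set in Theorem 2 is necessary, and what happens when errors feed back into later curves.
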